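# Interruptions in the MAXSPACE advertisement problem with release dates

Claude

*Autonomous unpublished manuscript*

## Abstract

In MAXSPACE-R, ads with sizes, frequencies and release dates are scheduled into $K$ slots so as to maximize the occupied space. Da Silva, Pedrosa and Schouery showed that, if all ads are larger than half a slot, then some optimal schedule displays each ad in a single *run* of consecutive slots. We ask how many runs are needed for arbitrary sizes.

We give instances in which every schedule with at most $k$ runs per ad obtains only a $1/2+O(k/\log K)$ fraction of the optimum. The constant is tight: for every fixed $\varepsilon>0$, a constant number of runs per ad obtains a $1/2-\varepsilon$ fraction. We then show that $(\log_2 2K)^{c}$ runs per ad, with $c$ depending only on $\varepsilon$, obtain a $1-\varepsilon$ fraction. Thus, the number of runs needed for any fixed fraction strictly between $1/2$ and $1$ is at least logarithmic and at most polylogarithmic in $K$. With deadlines, or with arbitrary values and sizes, $\Omega(K)$ runs can be needed for any fixed fraction above $4/5$. For polynomially bounded $K$, we also give a $1/6$-approximation that never interrupts an ad.

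**keywords:** Approximation Algorithm, Scheduling of Advertisements, MAXSPACE, Bounded Preemption.

## 1 Introduction

A website that sells a banner promises each advertiser a certain amount of display time. Advertisers may also care about how this time is divided, since a campaign shown for a whole week differs from one that disappears and returns every few hours. We study how much of the banner is lost when interruptions are limited.

In MAXSPACE [1], we are given ads $A_1,\dots,A_n$ and $K$ slots of size $1$. Ad $A_i$ has a *size* $s_i\in(0,1]$ and an integer *frequency* $w_i$. A schedule selects some ads and places each selected ad in exactly $w_i$ distinct slots. The *load* of a slot, which is the total size of its ads, must be at most $1$. The *area* of $A_i$ is $s_iw_i$, and the goal is to maximize the total area $f(S)$ of the schedule $S$. We denote the optimum by $\mathit{Opt}$.

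Da Silva, Pedrosa and Schouery [3] consider MAXSPACE-R, in which $A_i$ cannot appear before its *release date* $r_i$. They also consider deadlines, and *values* $v_i$, with which a selected ad is worth $v_iw_i$ instead of its area.

A *run* of an ad is a maximal interval of slots containing it. A *$k$-run schedule* gives each ad at most $k$ runs, and a $1$-run schedule is *sequential*. Lemma 1 of [3] shows that a MAXSPACE-R schedule whose ads are all larger than $1/2$ can be made sequential. This suggests our question:

> For ads of arbitrary sizes, what fraction of the optimum of MAXSPACE-R can be obtained with $k$ runs per ad?

### 1.1 Previous Works

Without release dates, Freund and Naor [6] give a $(1/3-\varepsilon)$-approximation, and Gálvez, Oliva and Verdugo [9] improve the ratio to $1/2-\varepsilon$. Both results allow values. For MAXSPACE-R, the ratio obtained in [3] is $1/9$. That paper also gives a PTAS for constant $K$, with deadlines and values. Sarpatwar, Schieber and Shachnai [14] obtain a constant ratio for the area objective with arbitrary time windows. In all these models, interruptions are unrestricted.

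Ads of equal size behave as jobs on identical machines. In this case, McNaughton's wrap-around rule [12] uses two runs per ad when there are no release dates. With release dates, Sahni's algorithm [13] uses fewer than one interruption per ad on average.

The closest question to ours is the *price of bounded preemption* of Alon, Azar and Berlin [2]. They consider jobs that occupy a whole machine and have release dates, deadlines and values. For a fixed number of preemptions per job, they show that the worst-case loss is a logarithmic factor. On one machine without deadlines, no preemption is needed, so the loss studied here comes from sharing slots.

### 1.2 Our results

All running times assume, as in [3], that $K$ is polynomially bounded. The existence statements hold for every $K$, and slots are never enlarged.

- For every $K\ge64$, there is an instance of MAXSPACE-R in which $k$-run schedules obtain at most a $\frac12+\frac{k+2}{\log_2K-5}$ fraction of $\mathit{Opt}$ (Theorem 1).
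- A sequential schedule of area at least $\mathit{Opt}/6$ can be found in polynomial time (Theorem 2).
- For fixed $\varepsilon>0$, a schedule of area at least $(1/2-\varepsilon)\mathit{Opt}$ with a constant number of runs per ad can be found in polynomial time (Theorem 3).
- Some schedule of area at least $(1-\varepsilon)\mathit{Opt}$ has at most $(\log_22K)^{c(\varepsilon)}$ runs per ad. With values, the same holds with $K/s_{\min}$ in place of $K$, where $s_{\min}$ is the smallest size (Theorem 4).
- With deadlines, or with values and unrestricted sizes, $k$-run schedules may obtain only a $4/5+k/K$ fraction (Theorem 5).

By Theorems 1 and 3, the fraction guaranteed by $k$ runs over all instances tends to exactly $1/2$ as $k$ grows.

Our constructions use linear and geometric grouping [5, 11], containers as in geometric knapsack [8], and the enumeration and LP rounding of Frieze and Clarke [7], which is also used in [3]. The main difficulty in Theorem 4 is that a thin ad may need almost every slot of its window, including slots that other ads nearly fill. We handle this by ordering slots according to the room they offer to thin ads.

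Section 2 presents the $1/2$ barrier, and Section 3 presents the sequential algorithm. Section 4 gives tools that are used in Section 5 for constantly many runs and in Section 6 for polylogarithmically many. Section 7 discusses what remains open.

## 2 A 1/2 barrier for schedules with few runs

From now on, we number the slots backwards. Thus, $A_i$ may use the slots in $[1,D_i]$, where $D_i=K-r_i+1\ge w_i$ is its *limit*. This does not change the number of runs. All intervals are intervals of integers, and $x^+=\max\{x,0\}$.

Let $N\ge2$ and $M=2^N$. For $j=1,\dots,N$, let $h_j=2^{-j-1}$ and $e_j=M/h_j+M-1$, and create two ads:

| ad | size | frequency | limit |
|---|---|---|---|
| $R_j$ | $h_j$ | $M/h_j$ | $e_j$ |
| $T_j$ | $1-h_j$ | $M$ | $e_j-M$ |

If $R_j$ is scheduled, it misses exactly $M-1$ slots of $[1,e_j]$. Lemma 1 shows that all ads fit together, and Lemma 2 shows that few pairs fit when runs are limited.

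**Lemma 1.** *There is a schedule containing all $2N$ ads.*

*Proof.* Place $T_j$ in $I_j=(e_j-2M,\,e_j-M]$. Since $e_1\ge 2M$ and $e_j-e_{j-1}\ge2M$, these intervals are disjoint, and $I_j$ lies after $e_{j-1}$.

Add $R_j$ to $2^{j-1}$ slots of $I_j$. Add all ads $R_i$ with $i>j$ to the other slots of $I_j$, where they fit because $\sum_{i>j}h_i<h_j$. In each slot outside these intervals, place every $R_i$ whose limit allows it.

The number of slots of $[1,e_j]$ missed by $R_j$ is $(M-2^{j-1})+\sum_{i<j}2^{i-1}=M-1$, as required. ∎

**Lemma 2.** *A $k$-run schedule contains both $R_j$ and $T_j$ for at most $k+1$ indices $j$.*

*Proof.* Call such an index *complete*, and let $Z_j$ be the set of slots containing both $R_j$ and $T_j$. These slots are full.

Let $j\ne j'$ be complete. Inside $[1,e_j]$, the ad $R_j$ misses $M-|Z_j|$ slots that contain $T_j$. It also misses the slots of $Z_{j'}$, which do not contain $T_j$. Since it misses only $M-1$ slots,
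$$|Z_j|>|Z_{j'}\cap[1,e_j]|.$$
If $j<j'$, then $Z_j\subseteq[1,e_{j'}]$. Applying the inequality in both directions gives
$$|Z_{j'}|>|Z_j|>|Z_{j'}\cap[1,e_j]|.$$
Therefore, $Z_{j'}$ has a slot in $(e_j,\,e_{j'}-M]$.

Let $j_1<\dots<j_p$ be the complete indices, and let $J_a=(e_{j_a}-M,\,e_{j_a}]$. Each $J_a$ has $M$ slots, so it contains a copy of $R_{j_p}$. For $2\le a\le p-1$, some slot of $Z_{j_a}$ lies between $J_{a-1}$ and $J_a$, and $R_{j_p}$ is absent from it. Hence $R_{j_p}$ has at least $p-1$ runs. ∎

**Theorem 1.** *For every $K\ge64$, there is an instance of MAXSPACE-R with $K$ slots in which, for every $k$, every $k$-run schedule has area at most*
$$\Big(\frac12+\frac{k+2}{\log_2K-5}\Big)\mathit{Opt}.$$

*Proof.* Take $N=\lfloor(\log_2K)/2\rfloor-1$, so that $e_N<2^{2N+2}\le K$. By Lemma 1, $\mathit{Opt}>(2N-1)M$. Each ad has area at most $M$, so by Lemma 2 a $k$-run schedule has area at most $(N+k+1)M$. The result follows from $2N-1>\log_2K-5$. ∎

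## 3 A sequential 1/6-approximation

Algorithm 1 builds three sequential schedules. While building $S_2$, we call a slot *open* if its load is at most $1/2$, and *closed* otherwise.

**Algorithm 1** (sequential schedule).

1. Let $S_1$ be an optimal sequential schedule of the ads larger than $1/2$, computed as in [3, Section 2.1].
2. Consider the other ads in non-increasing order of limit, and let $c_i$ be the current number of open slots in $[1,D_i]$. If $w_i\le c_i$, add $A_i$ to $S_2$ in the slots $(c_i-w_i,c_i]$. Otherwise, postpone it.
3. Consider the postponed ads in non-increasing order of frequency. Add each one to $S_3$ in the slots $[1,w_i]$, stopping as soon as their total size exceeds $1/2$.
4. Return the best of $S_1$, $S_2$ and $S_3$.

**Theorem 2.** *Algorithm 1 returns, in polynomial time, a sequential schedule of area at least $\mathit{Opt}/6$.*

*Proof.* By induction, when $A_i$ is considered, the open slots in $[1,D_i]$ form the prefix $[1,c_i]$ and have non-decreasing loads. Hence $S_2$ is feasible. The ads of $S_3$ have total size at most $1$, so $S_3$ is feasible too.

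By [3, Lemmas 1 and 2], the ads larger than $1/2$ contribute at most $f(S_1)$ to $\mathit{Opt}$. It suffices to show that the others contribute at most $2f(S_2)+3f(S_3)$. This is immediate if every postponed ad is in $S_3$.

Otherwise, let $w$ be the smallest frequency in $S_3$, so that $w\le2f(S_3)$. Among the postponed ads outside $S_3$, let $A_u$ have the largest limit. Then $c_u<w_u\le w$, and the slots in $(c_u,D_u]$ are closed. Let $x\ge D_u$ be the largest index such that all of $(c_u,x]$ is closed at the end. Let $a$ and $b$ be the areas of $S_2$ up to slot $x$ and after slot $x$, respectively. Then $x\le w+2a$.

We claim that the ads of $S_2$ occupy area at most $2b$ after slot $x$ in an optimal schedule. If $A_i\in S_2$ has $D_i>x$, then $c_i>x$, because slot $x+1$ is always open. So either $S_2$ places all copies of $A_i$ after $x$, or it places $A_i$ in every slot of $(x,c_i]$. In the second case, the optimum has at most $D_i-c_i$ more copies of $A_i$ after $x$ than $S_2$ has, and the slots in $(c_i,D_i]$ are closed. The ads in this case share slot $x+1$, so their total size is at most $1/2$. Their extra area is thus at most half the number of closed slots after $x$, which is at most $b$. This proves the claim.

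The postponed ads outside $S_3$ cannot appear after $x$. The contribution is therefore at most $x+2b+f(S_3)\le2f(S_2)+3f(S_3)$. ∎

## 4 Frames

In what follows, $\varepsilon\le1/10$ and $1/\varepsilon$ is an integer. The *worth* of an ad is its area, or $v_iw_i$ if values are given, and $f$ denotes total worth.

A *box* is a set of $\ell$ slots with the same *height* reserved in each. We use two kinds of boxes.

- A *rack* with $m$ places of size $\sigma$ has height $m\sigma$ and capacity $m\ell$. It accepts ads of size at most $\sigma$, and $y$ copies cost $y$.
- A *pool* of height $h$ and grain $g$ has capacity $(h-g)\ell$. It accepts ads of size at most $g$, and $y$ copies of $A_i$ cost $s_iy$.

A *frame of order $q$* consists of a schedule of at most $q$ *fixed* ads and at most $q$ boxes. Each fixed ad and each box occupies at most $q$ intervals. In each slot, the sizes of the fixed ads and the heights of the boxes sum to at most $1$. Ads that are not fixed are *free*.

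An *option* for a free ad $A_i$ requests copies from pairwise disjoint boxes that accept it, at most $\ell$ copies from a box of $\ell$ slots. Each of these boxes must either lie in $[1,D_i]$ or be requested in full. The requests must total at least $w_i$ copies inside $[1,D_i]$.

Lemma 3 turns random options into a schedule with few runs. Lemma 4 selects the fixed ads, and Lemma 5 rounds limits.

**Lemma 3.** *Consider a frame of order $q$ and a set $U$ of free ads. Suppose that each ad of $U$ randomly picks an option or nothing. Let $V$ be the expected worth of the ads that pick an option, and suppose that the expected cost on each box is at most $\alpha\ge1$ times its capacity.*

*Then, from the frame and $U$ alone, one can compute a $2q^2$-run schedule and a set of at most $q$ leftover ads of $U$. The schedule contains the fixed ads. Its free ads and the leftover ads have total worth at least $V/\alpha$.*

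*Proof.* Consider the linear program with a non-negative variable for each option of each ad in $U$. The variables of an ad sum to at most $1$, the cost on each box is at most its capacity, and the total worth is maximized. Its optimum is at least $V/\alpha$. At an optimal vertex, at most $q$ ads have fractional variables, and these are the leftover ads. We serve the options whose variables equal $1$.

In each box, list the requesting ads in non-increasing order of size, and write their copies cyclically around the $\ell$ slots. No ad appears twice in a slot, and each ad occupies at most $2q$ intervals of the box.

In a rack, each slot receives at most $m$ copies. In a pool, each copy after the first round is no larger than the average copy of the preceding round. So each slot receives load at most $g+(h-g)=h$.

Finally, keep only the first $w_i$ copies of each served ad. ∎

All heights, place sizes and grains used below belong to explicit lists of polynomial length. Therefore, all relevant frames of order $q$ can be enumerated, and Lemma 3 applied to each, in time $|I|^{O(q^2)}$, where $|I|$ is the input size plus $K$.

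**Lemma 4.** *Let $S$ be a schedule and let $Q$ be a positive integer function. Define $N_0=1$ and $N_{j+1}=N_j+Q(N_j)$. For some $N\in\{N_0,\dots,N_{1/\varepsilon-1}\}$, one can delete ads of total worth at most $\varepsilon f(S)$ so that all but at most $N$ remaining ads have worth at most $\varepsilon f(S)/Q(N)$ each.*

*Proof.* Rank the ads by non-increasing worth, padding the list with zeros. One of the $1/\varepsilon$ ranges of ranks $(N_j,N_{j+1}]$ has total worth at most $\varepsilon f(S)$. Delete it. Every later ad is worth at most the average of that range. ∎

When we use Lemma 4, the at most $N$ exceptional ads are fixed. An algorithm tries each ad's worth as a threshold, and takes as $U$ all free ads up to that threshold.

**Lemma 5.** *Suppose that each ad $A_i$ of a set occupies $y_i$ slots in $[1,D_i]$, and that every load is at most $\psi$. Let $E_i$ be integers with $E_i\le D_i\le(1+\varepsilon)E_i$. Call $A_i$* dense *if $y_i>D_i/2$. Let $y_i'=y_i-(D_i-E_i)$ if $A_i$ is dense, and $y_i'=y_i$ otherwise.*

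*Then each $A_i$ can be given a random set of exactly $y_i'$ slots in $[1,E_i]$ so that every expected load is at most $(1+3\varepsilon)\psi$.*

*Proof.* Note that $0\le y'_i\le E_i$. Consider a flow network in which $A_i$ has supply $s_iy_i'$ and may send at most $s_i$ to each slot in $[1,E_i]$. Each slot absorbs at most $(1+3\varepsilon)\psi$. A similar network is used by Horn [10].

A set of $x$ slots avoids at least $(E_i-x)^+$ slots of $[1,E_i]$. By the max-flow min-cut theorem, all supply can be routed if, for every integer $x\ge0$,
$$\sum_i s_i\big(y_i'-(E_i-x)^+\big)^+\le(1+3\varepsilon)\psi x. \tag{1}$$

Let $x'=\lfloor(1+3\varepsilon)x\rfloor$. The given placement has at least $(y_i-(D_i-x')^+)^+$ copies of $A_i$ in $[1,x']$. We show that this number is at least the coefficient of $s_i$ in (1), which proves (1).

If $A_i$ is dense, this follows from $(D_i-E_i)+(E_i-x)^+\ge(D_i-x')^+$. Otherwise, the coefficient is positive only if $x>E_i-y_i\ge D_i/3$. In that case, $D_i-E_i\le3\varepsilon x$. As $D_i-E_i$ is an integer, $D_i-x'\le E_i-x$, and the comparison follows.

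The flow out of $A_i$, divided by $s_i$, is a vector in $[0,1]^{E_i}$ with integer sum $y_i'$. It is therefore a convex combination of sets of $y_i'$ slots. ∎

## 5 A (1/2 − ε)-approximation with a constant number of runs

In this section, worth is area. We show that thin ads and thick ads, taken separately, can be scheduled almost optimally with constantly many runs.

### 5.1 Thin ads

**Lemma 6.** *There is $\delta=\delta(\varepsilon)\le\varepsilon$, with $1/\delta$ an integer, such that the following holds. If all sizes are at most $\delta$, then a schedule of area $(1-O(\varepsilon))\mathit{Opt}$ with $O(\varepsilon^{-4})$ runs per ad can be found in polynomial time.*

*Proof.* Consider the ads of an optimal schedule, and let $\Lambda=\mathit{Opt}$. We build a frame with no fixed ads, in which all pools have grain $\varepsilon$. First, discard the ads with $D_i<\varepsilon\Lambda$, whose area is at most $\varepsilon\Lambda$.

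The ads with $w_i\ge\Lambda/\varepsilon$ have total size at most $\varepsilon$. They request in full a pool of height $2\varepsilon$ over all slots. The other ads with $D_i\ge\Lambda/\varepsilon$, if any, request $w_i$ copies from a second pool of height $2\varepsilon$ over the first $\lceil\Lambda/\varepsilon\rceil$ slots. Both capacities are respected.

The remaining ads satisfy $\varepsilon\Lambda\le D_i<\Lambda/\varepsilon$. We cut the slots into *blocks*. For each remaining ad, cut after slot $\lceil(1+\varepsilon)^r\rceil$, where $r=\lfloor\log_{1+\varepsilon}D_i\rfloor$. This makes $O(\varepsilon^{-1}\log\varepsilon^{-1})$ cuts.

A limit is *interior* to a block if it is a slot of the block other than its last. The remaining ads with $w_i>D_i/2$ have total size at most $2/\varepsilon$. With at most $2/\varepsilon^2$ further cuts, those whose limits are interior to any one block have total size at most $\varepsilon$. To obtain this, sweep the limits and cut whenever the size accumulated since the last cut exceeds $\varepsilon$.

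Give each block a pool of height $1-5\varepsilon$. Let $E_i$ be the last block end not exceeding $D_i$, and apply Lemma 5 with $\psi=1$ and $y_i=w_i$. Each ad requests from each pool as many copies as its random set has there. A dense ad with an interior limit also requests that block's pool in full, which recovers its $D_i-E_i$ missing copies. The expected cost on a pool of $\ell$ slots is at most $(1+4\varepsilon)\ell$, and its capacity is $(1-6\varepsilon)\ell$.

The frame has order at most some integer $q=O(\varepsilon^{-2})$ depending only on $\varepsilon$, and it leaves height $\varepsilon$ unused. Take $\delta=\varepsilon/q$. We enumerate such frames and apply Lemma 3, with all ads in $U$. The leftover ads have total size at most $\varepsilon$, so each of them can be added in $[1,w_i]$. ∎

### 5.2 Thick ads

**Lemma 7.** *Fix $\delta\le1/10$ with $1/\delta$ an integer. If all sizes exceed $\delta$, then a schedule of area $(1-O(\delta))\mathit{Opt}$ with a constant number of runs per ad can be found in polynomial time.*

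*Proof.* Let $\Lambda=\mathit{Opt}$. Apply Lemma 4 to an optimal schedule, with parameter $\delta$ and a function $Q$ chosen below. Remove the empty slots and move the others to the front. At most $\Lambda/\delta$ slots remain, each with at most $1/\delta$ ads. We will now delete and move individual copies of free ads, only in order to define a frame.

Cut the slots after the limits of the fixed ads, obtaining at most $N+1$ *bands*. Copies of fixed ads may move freely within a band. Let $\beta=\lceil\delta\Lambda/(N+1)\rceil$. In each band, delete the free copies in the first $\beta-1$ slots, or in all slots if the band is shorter, and rotate these slots to the end of the band. This deletes area at most $\delta\Lambda$.

Cut each band into blocks of $\beta$ slots, the last one possibly shorter. There are at most $(N+1)(1+\delta^{-2})$ blocks. Each surviving free copy has moved $\beta-1$ slots earlier, so its whole block is within its limit.

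In a block with $u\geq 1$ free copies, list them in non-increasing order of size, and let $t=\lceil\delta^2u\rceil$. Delete the first $t-1$ copies, and move every other copy into the place of the copy $t-1$ positions before it. Split the survivors into at most $\delta^{-2}$ consecutive groups of at most $t$ copies, only the last being smaller than $t$. Round sizes up to the largest in each group. No load increases, and the area deleted over all blocks is at most $\delta^2\cdot\Lambda/\delta=\delta\Lambda$.

The *pattern* of a slot records its fixed ads and its number of copies from each group. Within each block, make slots with equal patterns consecutive. For each pattern and group, the corresponding copies exactly fill a rack. This gives a frame whose order is bounded by a function $q$ of $N$ and $\delta$.

A free ad $A_i$ with $y$ copies in a rack picks, with probability $y/w_i$, the option of requesting all $w_i$ copies from that rack. The expected cost on each rack equals its capacity. The expected area of the ads that pick a rack equals the area of the surviving free copies.

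We cancel a choice if $w_i$ exceeds the number $\ell$ of slots of the rack. As the capacity is at most $\ell/\delta$, the expected number of cancelled choices is at most $1/\delta$ per rack.

Take $Q(N)=2q/\delta$. Then the cancelled choices and the leftover ads of Lemma 3 cost at most $\delta\Lambda$ in total. Both $N$ and $q$ are bounded in terms of $\delta$, so the frame can be found by enumeration. ∎

### 5.3 The general case

**Theorem 3.** *For every fixed $\varepsilon>0$, there is a constant $k$ such that a $k$-run schedule for MAXSPACE-R of area at least $(1/2-\varepsilon)\mathit{Opt}$ can be found in polynomial time.*

*Proof.* Split the ads at the size $\delta$ of Lemma 6. One of the two parts contributes at least half of $\mathit{Opt}$. Apply Lemmas 6 and 7 to the two parts, return the better schedule, and rescale $\varepsilon$. ∎

## 6 Near-optimal schedules with a polylogarithmic number of runs

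We now keep thin and thick ads together. Let $\lambda=\log_2(2K)/\varepsilon$ for the area objective, and $\lambda=\log_2(2K/s_{\min})/\varepsilon$ if values are given.

Let $\Lambda=\mathit{Opt}$, and let $S$ be an optimal schedule after applying Lemma 4, with at most $N$ fixed ads. We call a number *moderate* if it is at most $(\lambda N)^{O(1)}$, with an absolute constant in the exponent. None of the bounds below depends on $Q$, which we choose at the end.

To *discard* a free ad means to give it no option. Its copies may still be counted in the construction.

### 6.1 Classes of slots

Let $\psi_1<\dots<\psi_C$ be consecutive integer powers of $1+\varepsilon$, and let $\psi_0=0$.

- For the area objective, $\psi_1$ is the largest power not exceeding $\varepsilon\Lambda/K^2$, and $\psi_C$ is the first power exceeding $\Lambda$.
- With values, $\psi_1$ is the largest power not exceeding $s_{\min}$, and $\psi_C$ is the first power exceeding $1$.

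In both cases, $C$ is moderate and $\psi_C$ exceeds every load.

For a slot $t$ and $c\ge1$, let $\sigma_t(c)$ be the total size of the free ads in $t$ of size at most $\varepsilon\psi_c$. The *class* of $t$ is the largest $c$ with $\sigma_t(c)\ge\psi_c$, or $0$ if there is none. Note that the class is less than $C$.

In a slot of class $c\ge1$, the ads counted in $\sigma_t(c)$ are *sand*. In a slot of class $0$, we discard the ads counted in $\sigma_t(1)$ and remove them from that slot. With values there are no such ads, and otherwise their total area is at most $K^2\psi_1\le\varepsilon\Lambda$. All other free ads in a slot are *pebbles*.

The role of a free ad in a slot depends only on its size and on the class of the slot.

**Lemma 8.** *In a slot of class $c\ge1$, the sand has total size in $[\psi_c,(1+\varepsilon)\psi_c)$. Every slot has at most $m=2C/\varepsilon$ pebbles.*

*Proof.* The first claim follows from $\psi_c\le\sigma_t(c)\le\sigma_t(c+1)<\psi_{c+1}$.

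For each $c'\ge2$ above the class of $t$, we have $\sigma_t(c')<\psi_{c'}$. So the slot has at most $2/\varepsilon$ free ads with size in $(\varepsilon\psi_{c'-1},\varepsilon\psi_{c'}]$. Fewer than $1/\varepsilon$ of its ads are larger than $\varepsilon\psi_C$. Summing gives the second claim. ∎

### 6.2 Racks for pebbles

Cut the slots into bands after the limits of the fixed ads. A *track* is the sequence of slots of one class in one band.

The *geometric partition* of a list cuts it after positions $b_1=\varepsilon^{-2}$ and $b_{j+1}=\lfloor(1+\varepsilon)b_j\rfloor$. Each part is at most $1+3\varepsilon$ times as long as its predecessor, and a list of length at most $mK$ has a moderate number of parts. The parts of the geometric partition of a track are its *stages*.

We use the following theorem of Eisenbrand and Shmonin [4]. Suppose that a vector is a non-negative integer combination of vectors in $\mathbb Z^d$ whose entries have absolute value at most $m$. Then it is such a combination of at most $2d\log_2(4dm)$ of those vectors.

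**Lemma 9.** *After discarding a moderate number of ads, a track of class $c$ can be rebuilt from fixed ads and a moderate number of racks so that:*

1. *each fixed ad keeps its number of copies and occupies a moderate number of intervals of the track, and each rack is an interval of the track;*
2. *the height used in each slot is at most $1-\psi_c$;*
3. *each remaining pebble with $y\geq 1$ copies in stage $j+1$ requests $y$ copies from a random rack that accepts it, has at least $y$ slots, and lies among the first $b_j$ slots of the track;*
4. *racks of different stages are disjoint, and the expected cost on each rack is at most $1+O(\varepsilon)$ times its capacity.*

*Proof.* Discard the pebbles of the first stage, of which there are at most $m/\varepsilon^2$.

In each later stage, list the pebble copies in non-increasing order of size, keeping copies of the same ad together. Call the parts of the geometric partition of this list *groups*. Discard the ads with a copy in the first group, and those with copies in more than one group. Round the sizes in group $g$ down to its smallest size $\tau_g$. The ads of group $g+1$ have size at most $\tau_g$.

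Describe each slot of the stage by a *pattern*. This is a vector consisting of a $1$, the indicator of the slot's fixed ads, and the slot's number of copies from each group. By the theorem above, the sum of the patterns in the stage is a non-negative integer combination of a moderate number $p$ of them. This combination preserves the number of slots, the number of copies of each fixed ad, and the number of copies in each group.

A pattern with multiplicity $\ell$ gives $\ell$ new slots, all containing its fixed ads. Of these, $\lfloor\ell/(1+\varepsilon)\rfloor$ are *active* and the others are *idle*. For each group $g$, the active slots form a rack with as many places of size $\tau_g$ as the pattern specifies. Property 2 follows from Lemma 8, because the pattern comes from a slot of $S$.

Suppose that group $g+1$ exists and that group $g$ has $u$ copies. Call a pattern *long* if $\ell\ge\varepsilon u/(pm)$. The patterns that are not long account for at most $\varepsilon u$ of the $u$ copies. Discard the ads of group $g+1$ with more than $\varepsilon^2u/(pm)$ copies in the stage. There are at most $2pm/\varepsilon^2$ such ads.

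If a remaining ad of group $g+1$ has $y\ge1$ copies, then every long pattern has $\ell\ge y/\varepsilon$. Such a pattern has at least $(1-2\varepsilon)\ell\ge y$ active slots. The racks for group $g$ in long patterns therefore have total capacity at least $(1-2\varepsilon)(1-\varepsilon)u$. Each remaining ad of group $g+1$ picks one of them with probability proportional to its capacity. Group $g+1$ has at most $(1+3\varepsilon)u$ copies, which gives the bound on the expected cost.

Finally, place the active slots first, stage by stage and pattern by pattern. Follow them by the idle slots, in the same order, and by the slots of the first stage. The stages up to $j+1$ have at most $b_{j+1}/(1+\varepsilon)\le b_j$ active slots, which gives property 3. The remaining properties follow from the construction. ∎

### 6.3 Pools for sand

Let $c\ge1$, and let $A_i$ be a free ad with $s_i\le\varepsilon\psi_c$. Let $y_i^c$ be its number of copies in slots of class $c$, and let $D_i^c$ be the number of slots of class $c$ in $[1,D_i]$. We say that $A_i$ is *dense for $c$* if $y_i^c>D_i^c/2$.

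The ads that are dense for $c$ and have $2^r\le D_i^c<2^{r+1}$ each use more than a quarter of the first $2^{r+1}$ slots of class $c$. By Lemma 8, their total size is at most $4(1+\varepsilon)\psi_c$. Hence all ads dense for $c$ have total size $O(\psi_c\log 2K)$.

Cut the slots into blocks as follows.

- (a) Cut just before the first slot of every band and of every stage.
- (b) For all $c\ge1$ and $r\ge0$, cut just after the $\lceil(1+\varepsilon)^r\rceil$-th slot of class $c$, if it exists.
- (c) For each $c\ge1$, add cuts so that the ads dense for $c$ whose limits are interior to any one block have total size at most $\varepsilon\psi_c/C$.

The cuts in (c) are found by the sweep of Lemma 6. The total number of blocks is moderate.

Now **sort the slots of each block by non-increasing class**. Each track keeps its number of slots in each block, and we fill its new positions with the rebuilt track of Lemma 9. For $c\ge1$, the slots of class $c$ in a block also receive a pool of height $\psi_c$ and grain $\varepsilon\psi_c$.

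**Lemma 10.** *This construction is a frame of moderate order. Every free ad of $S$ that was not discarded has a random option, and the expected cost on each box is at most $1+O(\varepsilon)$ times its capacity.*

*Proof.* Fixed ads keep their number of copies in every band, so their frequencies and limits are respected. Heights are respected by property 2 of Lemma 9. An interval of a track meets each block in an interval of slots, so the order is moderate. An option for $A_i$ consists of three kinds of requests.

*Pebble requests* are those of Lemma 9. Suppose that $A_i$ is a pebble with a copy in stage $j+1$ of a track. By (a), this stage originally began at the start of a block, no later than $D_i$. The first $b_j$ slots of the track lie in earlier blocks, both before and after sorting. So the requested rack lies in blocks contained in $[1,D_i]$.

*Sand requests* are made separately for each class $c\ge1$. Let $E_i^c$ be the number of slots of class $c$ in blocks contained in $[1,D_i]$. By (b), $E_i^c\le D_i^c\le(1+\varepsilon)E_i^c$. Apply Lemma 5 to the sand in the sequence of slots of class $c$, with $\psi=(1+\varepsilon)\psi_c$. Each ad requests from each pool as many copies as its random set has there. These pools also lie in blocks contained in $[1,D_i]$.

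After these requests, $A_i$ lacks exactly
$$\sum_{c\,:\,A_i\text{ is dense for }c}(D_i^c-E_i^c) \tag{2}$$
copies. If (2) is positive, then $D_i$ is interior to a block. Let $c_0$ be the smallest class for which $A_i$ is dense.

*Completion requests* ask in full for every pool of class at least $c_0$ in that block. These pools accept $A_i$, because $s_i\le\varepsilon\psi_{c_0}$. Before sorting, the block had at least (2) slots of class at least $c_0$ up to position $D_i$. Sorting moves the slots of these classes to the front of the block, so it cannot decrease this number. Thus, $A_i$ recovers all missing copies.

The boxes requested by one ad are disjoint. Indeed, an ad cannot be both a pebble and sand in the same class, and it requests at most one rack per stage. Moreover, the completion requests lie in a block that its other requests avoid.

By (c), the completion requests cost at most $\sum_{1\le c'\le c}\varepsilon\psi_{c'}/C\le\varepsilon\psi_c$ per slot of a pool of class $c$. The total expected cost per slot is therefore at most $\big((1+3\varepsilon)(1+\varepsilon)+\varepsilon\big)\psi_c$, while the capacity per slot is $(1-\varepsilon)\psi_c$. The racks are covered by Lemma 9. ∎

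### 6.4 The general case

**Theorem 4.** *For every $\varepsilon>0$, there is a constant $c$ such that every instance of MAXSPACE-R has a schedule of area at least $(1-\varepsilon)\mathit{Opt}$ with at most $(\log_22K)^c$ runs per ad. With release dates and values, there is a schedule of worth at least $(1-\varepsilon)\mathit{Opt}$ with at most $(\log_2(2K/s_{\min}))^c$ runs per ad.*

*Proof.* Let $Q(N)=\lceil\lambda N\rceil^{a}$. Choose the absolute constant $a$ so that $Q(N)$ bounds the order of the frame plus the number of ads discarded by Lemma 9 over all tracks. Apply Lemma 3 to the frame of Lemma 10, with the free ads of $S$ as $U$.

We lose at most $\varepsilon\Lambda$ in Lemma 4, at most $\varepsilon\Lambda$ in the slots of class $0$, and a factor $1+O(\varepsilon)$ in Lemma 3. We also lose at most $Q(N)$ discarded or leftover ads, each worth at most $\varepsilon\Lambda/Q(N)$. The resulting schedule has worth $(1-O(\varepsilon))\Lambda$.

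The recurrence of Lemma 4 gives $N\le\lambda^{2^{O(1/\varepsilon)}}$. So the number of runs per ad is at most $2Q(N)^2\le\lambda^{2^{O(1/\varepsilon)}}$. The case $K=1$ is trivial. Otherwise, the logarithms in the statement are at least $2$, and the factor $1/\varepsilon$ in $\lambda$ can be absorbed into the exponent. Rescaling $\varepsilon$ completes the proof. ∎

By enumerating frames, these schedules can be found in quasi-polynomial time for fixed $\varepsilon$. With values, this requires $1/s_{\min}$ to be polynomially bounded as well.

The next theorem shows that Theorem 4 does not extend to deadlines, and that the dependence on $s_{\min}$ cannot be removed when values are given.

**Theorem 5.** *For every even $K$, there is an instance in which every $k$-run schedule obtains at most a $4/5+k/K$ fraction of the optimum. This holds for the area objective with release dates and deadlines, and also for values with release dates only.*

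*Proof.* Let $K=2N$. Both instances contain an ad $X$ of frequency $N$ that may use any slot. A run with $e$ even slots has at most $e+1$ odd slots. So, if $X$ is scheduled in $k$ runs and avoids $p$ even slots, then $N\le2(N-p)+k$, that is, $p\le(N+k)/2$.

For deadlines, give $X$ size $1$. For each even slot, add an ad of size $1$ and frequency $1$ that can use only that slot. The optimum is $2N$, while a $k$-run schedule has area at most $(3N+k)/2$.

For values, give $X$ size $1/2$ and worth $N/2$. For $j=1,\dots,N$, add two ads of worth $1$. The ad $R_j$ has size $3^{-j}$, and its frequency and limit are both $2j-1$. The ad $T_j$ has size $1-\sum_{j<i\le N}3^{-i}$, frequency $1$ and limit $2j$.

Placing $X$ in the odd slots and $T_j$ in slot $2j$ allows all ads to be scheduled, so the optimum is $5N/2$. The ad $T_j$ cannot share a slot with $R_j$ or with $X$. Hence each scheduled pair $R_j,T_j$ excludes $X$ from slot $2j$. A $k$-run schedule is therefore worth at most $N+(N+k)/2+N/2=2N+k/2$ if it contains $X$, and at most $2N$ otherwise. ∎

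## 7 Final remarks

We determined the fraction of the optimum of MAXSPACE-R that a bounded number of interruptions can guarantee: it tends to $1/2$ as the bound grows. Any fixed larger fraction requires $\Omega(\log K)$ runs per ad, and polylogarithmically many suffice for every fixed fraction below $1$.

Two gaps remain. The exponent in Theorem 4 grows as $\varepsilon$ decreases, and we do not know whether $O(\log K)$ runs suffice for fixed $\varepsilon$. We also do not know whether some fixed number of runs attains $1/2$ exactly. For sequential schedules, Theorems 1 and 2 place the guaranteed fraction between $1/6$ and $1/2$.
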